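\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hfill$\Box$\medskip}

\begin{document}

\title{Eliminating Chance from Sequential Games\\ without Changing Their Nash and Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-player sequential games, an optimal coarse correlated equilibrium is easy to compute without chance moves and hard with them. We show that chance draws no such boundary for Nash equilibria or normal-form correlated equilibria. Every finite game with perfect recall and $n\ge 2$ players can be turned into a game with the same players and no chance moves, whose equilibria of both kinds project exactly onto those of the original game, with the same expected payoffs. For fixed $n$, the transformation takes polynomial time and changes approximation errors only by a constant factor. The construction also shows that welfare maximization over either kind of equilibrium is \textsf{NP}-hard at constant precision in deterministic games with two players and two rounds. A second reduction, with a polynomial loss of precision, shows that two players without chance are as hard as any fixed number of players with chance for approximate correlated equilibria. Finally, we prove that reproducing the \emph{coarse} equilibrium outcomes of a two-player game in a two-player game without chance can require exponential size.
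\end{abstract}

\section{Introduction}

A mediator who cannot reach the players during a sequential game must give all her advice before it starts. If the players commit to her advice before hearing it, the solution concept is the \emph{Normal-Form Coarse Correlated Equilibrium} (NFCCE). If they remain free to disobey, it is the \emph{Normal-Form Correlated Equilibrium} (NFCE), that is, Aumann's correlated equilibrium~\cite{aumann} of the normal form.

Celli, Coniglio, and Gatti~\cite{ccg} asked when such \emph{ex ante} correlation can be computed efficiently. They proved that an optimal NFCCE of a two-player game can be found in polynomial time without chance moves, and that the problem is \textsf{NP}-hard with them. Von Stengel and Forges~\cite{vsf} had found the same boundary for extensive-form correlated equilibria, and it also appears for pure equilibria~\cite{hms}. Later algorithms limit how much chance can hide from the players~\cite{fs,zfcs}. Two-player games without chance are thus the basic tractable class of the area, and it is natural to ask whether they are also easier when the players do not commit.

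This has remained unclear. Finding an exactly optimal NFCE is \textsf{NP}-hard in this class~\cite{vsf}, but that does not exclude an approximation scheme. Nor was it clear whether the quasi-polynomial scheme for Nash Equilibria (NEs) of bimatrix games~\cite{lmm} extends to the class. The search for \emph{one} NFCE of a general game is polynomial at constant precision~\cite{ddfg,pr}. Its exact version lies in \textsf{PPAD}, and is \textsf{PPAD}-complete under certain support bounds~\cite{chps26}; see also~\cite{fixedsets} for hardness in concave games. These results do not say whether removing chance makes the search easier.

A general answer requires a way of making the players do the work of chance. The known devices fall short.
\begin{itemize}
\item A jointly controlled lottery~\cite{am} keeps the old equilibria, but adds new ones in which the players agree to rig it.
\item A high-stakes zero-sum side game forces a player to randomize~\cite{vsf,dgp}, but the stakes grow with the number of outcomes, which destroys constant precision. Alth\"ofer's variant~\cite{althofer,bpr} has bounded stakes and exponentially many actions.
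\item Under correlation, uniform randomization is not enough, because the mediator knows the result in advance. Cheval et al.~\cite{chps25} report that they withdrew a hardness claim for games without chance after their generalization of the gadget of~\cite{vsf} proved insufficient.
\end{itemize}

\subsection{Original Contributions}

All games in this paper are finite and have perfect recall. Our main result, Theorem~\ref{th:main}, removes chance from any game with $n\ge2$ players. After projection, no NE or NFCE is lost, none is created, and equilibrium payoffs are unchanged. For an arbitrary correlated strategy of the new game, the total regret of its projection is at most twice its own. If the original payoffs lie in $[0,1]$, the new ones have magnitude $O(n)$, whatever the size of the tree. The new tree has polynomial size when $n$ is fixed.

The construction adds one bet to a jointly controlled lottery. Player~1 submits two shares, Player~2 secretly decides which one is used, and Player~1 guesses that decision after seeing the outcome. If the lottery is rigged in any way that affects the outcome, Player~1 profits by submitting one recommended share and one fresh share. The test follows the pattern of the interactive proof of graph non-isomorphism~\cite{gmw}. What is new is that a bounded stake on it removes every spurious equilibrium exactly.

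We then obtain three further results.
\begin{itemize}
\item Welfare maximization over NEs or NFCEs is \textsf{NP}-hard at constant precision with two players, two rounds, and no chance (Theorem~\ref{th:hard}).
\item For fixed $n$, approximate NFCEs of $n$-player games reduce to those of two-player games, with a polynomial loss of precision (Theorem~\ref{th:two}). A fully polynomial scheme for the class of~\cite{ccg} would therefore extend to every fixed number of players, with chance.
\item Coarse correlation behaves differently. We give a linear program of \emph{linear} size for optimal NFCCEs of two-player games without chance. We deduce, with no complexity assumption, that such games may need exponential size to reproduce the NFCCE outcomes of a two-player game with chance (Theorems~\ref{th:lp} and~\ref{th:neg}).
\end{itemize}

\section{Preliminaries}

\subsection{Game Representations}

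An extensive-form game $\Gamma$ has players $N=\{1,\dots,n\}$, with $n\geq 2$, leaves $L$, and utilities $U_i:L\to\mathbb R$. Utilities of input games lie in $[0,1]$. The \emph{size} of a game is its number of nodes. In statements about running time, all data are rational and their encoding is part of the input.

Let $\pi(\ell)$ be the product of the chance probabilities on the path to $\ell$. We delete branches of probability zero, so $\pi(\ell)>0$. A \emph{plan} $p_i\in P_i$ selects an action at each information set of player~$i$. We write $p_i(\ell)=1$ if $p_i$ selects all of $i$'s actions on the path to $\ell$, and $p_i(\ell)=0$ otherwise. The expected utility of a profile $p\in P=\prod_iP_i$ is
$$U_i(p)=\sum_{\ell\in L}\pi(\ell)\,U_i(\ell)\prod_{j\in N}p_j(\ell).$$

\subsection{Correlation and Regret}

A \emph{correlated strategy} is a distribution $\sigma$ on $P$. We write $U_i(\sigma)=\E_{p\sim\sigma}U_i(p)$, and call $\sum_iU_i(\sigma)$ the \emph{welfare}. The \emph{regret} of player $i$ and the \emph{total regret} are
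$$R_i(\sigma)=\max_{\phi:P_i\to P_i}\E_{p\sim\sigma}\big[U_i(\phi(p_i),p_{-i})-U_i(p)\big],\qquad R(\sigma)=\sum_{i\in N}R_i(\sigma).$$
Regrets are nonnegative. By averaging, $R_i(\sigma)$ also bounds the gain from any randomized deviation.

\begin{definition}
A correlated strategy $\sigma$ is an $\varepsilon$-NFCE if $R(\sigma)\le\varepsilon$, and an $\varepsilon$-NE if it is also a product distribution. We omit $\varepsilon$ when it is zero. It is an NFCCE if no player gains from a constant map $\phi$.
\end{definition}

Bounding each regret instead of their sum changes $\varepsilon$ by a factor of at most $n$. Our results also hold for reduced plans, since merging equivalent recommendations cannot increase regret and choosing one representative of each class preserves it.

The following example, based on the game of~\cite{chsh}, shows the main difficulty. Chance draws uniform bits $(a_1,a_2)$ and shows $a_i$ to player~$i$, who answers with a bit $x_i$. Both get $1$ if $x_1\oplus x_2=a_1a_2$, and $0$ otherwise. No profile wins with probability above $3/4$.

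Now let each player choose a share $s_i\in\{0,1\}^2$, and set $(a_1,a_2)=s_1\oplus s_2$. A mediator draws $s_1,s_2,x_1$ uniformly and independently, computes $x_2=x_1\oplus a_1a_2$, and recommends $(s_i,x_i)$ to player~$i$. The players always win. Yet each player's recommendation is independent of the other's share, so no side game of matching pennies on the shares disturbs this equilibrium. A successful test must also look at how the game is played.

\section{Eliminating Chance}

We first concentrate all chance moves in one uniform seed. We then let the players generate the seed, and analyze the resulting game.

\subsection{Construction}

Call a choice of one child at each chance node a \emph{chance plan}.

\begin{lemma}\label{lem:seed}
One can compute in polynomial time an integer $M\le 2|L|$ and, for each $\omega\in\Z_M$, a chance plan $c_\omega$ and a weight $w(\omega)\in(0,2]$, such that
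$$\frac1M\sum_{\omega\in\Z_M}w(\omega)\,\ind{c_\omega\text{ is consistent with }\ell}=\pi(\ell)\qquad\forall \ell\in L.$$
If all the numbers $\pi(\ell)$ are multiples of $1/M_0$, one may instead take $M=M_0$ and $w\equiv1$.
\end{lemma}

\begin{proof}
Assign the interval $[0,1)$ to the root. The children of a player's node inherit its interval. The interval of a chance node is split among its children in proportion to their probabilities. The interval of $\ell$ then has length $\pi(\ell)$.

A chance node with $k$ children creates at most $k-1$ new endpoints. The sum of $k-1$ over all internal nodes is $|L|-1$. Hence the endpoints cut $[0,1)$ into $m\le|L|$ cells. Each cell defines a chance plan, which selects the child whose interval contains the cell whenever there is one. This plan is consistent with $\ell$ exactly when the cell lies in the interval of $\ell$.

Give a cell of length $y$ exactly $\lceil my\rceil$ seeds, and let $M\le 2m$ be the total number of seeds. Each seed of that cell gets weight $My/\lceil my\rceil\le M/m\le2$. These seeds together contribute $y$ to the sum, as required.

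For the last claim, all interval lengths, and hence all endpoints, are multiples of $1/M_0$. Use the $M_0$ cells of equal length.
\end{proof}

Let $\ell(p,\omega)$ be the leaf reached under $p$ and $c_\omega$. An \emph{outcome} is a pair $(\omega,\ell)$, and its value to player~$i$ is $V_i(\omega,\ell)=w(\omega)U_i(\ell)\in[0,2]$. By Lemma~\ref{lem:seed}, for uniform $\omega$,
\begin{equation}\label{eq:ideal}
\E_\omega\, V_i(\omega,\ell(p,\omega))=U_i(p)\qquad\forall p\in P.
\end{equation}

\begin{definition}\label{def:hat}
Let $K=4n+1$. The game $\hat\Gamma$ has the players of $\Gamma$ and three phases.
\begin{enumerate}
\item \emph{Opening.} The players move simultaneously and privately. Player~1 chooses two shares $t_0,t_1\in\Z_M$. Every player $i\ge2$ chooses a share $s_i\in\Z_M$, and Player~2 also chooses a bit $\beta$. The seed is
$$\omega=t_\beta+s_2+\dots+s_n \pmod M.$$
\item \emph{Play.} The game $\Gamma$ is played, with its chance nodes resolved by $c_\omega$. A player who has to move knows only her own opening and her information set in $\Gamma$. Let $\ell$ be the leaf reached.
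\item \emph{Guess.} Player~1 is shown $(\omega,\ell)$ and names a bit $\gamma$.
\end{enumerate}
Player $i$ receives $V_i(\omega,\ell)$. In addition, Player~2 pays $K$ to Player~1 if $\gamma=\beta$, and receives $K$ from her otherwise. We call this payment \emph{the bet}.
\end{definition}

The game $\hat\Gamma$ has perfect recall and no chance moves. Its size is $O(M^{n+1})$ times that of $\Gamma$, and its payoffs lie in $[-K,K+2]$. We denote its utilities and regrets by $\hat U_i$, $\hat R_i$, and $\hat R$.

A plan $\hat p_i$ of $\hat\Gamma$ selects an opening. Its behavior in the second phase after that opening is a plan $p_i\in P_i$, which we call its \emph{projection}. Applying this map to each player projects a correlated strategy $\hat\sigma$ of $\hat\Gamma$ to a correlated strategy $\sigma$ of $\Gamma$. Product distributions project to product distributions.

\subsection{Equivalence of the Two Games}

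The first lemma shows that no equilibrium is lost.

\begin{lemma}\label{lem:lift}
Every $\sigma$ is the projection of some $\hat\sigma$ with $\hat U_i(\hat\sigma)=U_i(\sigma)$ and $\hat R_i(\hat\sigma)=R_i(\sigma)$ for all $i$. If $\sigma$ is a product distribution, so is $\hat\sigma$.
\end{lemma}

\begin{proof}
Draw $p\sim\sigma$. Independently, draw all openings and a bit $\gamma$ uniformly. Recommend to player~$i$ her opening, followed by $p_i$. Recommend to Player~1 the constant guess $\gamma$.

Let player $i$ apply any deviation, possibly the identity, and condition on $p$ and on her recommendation. The seed is uniform, because it contains an independent uniform share of another player: $s_2$ if $i=1$, and $t_\beta$ otherwise.

Her expected gain from the bet is zero. If $i=1$, the pair $(\beta,\omega)$ is uniform, so the outcome is independent of $\beta$. If $i=2$, the guess is a fair bit independent of $\beta$. The other players take no part in the bet.

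By~\eqref{eq:ideal}, her payoff is $\E\, U_i(p_i',p_{-i})$, where $p_i'$ is the projection of the plan she uses. Apart from $p_i$, her recommendation contains only randomness independent of $p$. Thus $p_i'$ is a randomized function of $p_i$, and every function of $p_i$ is available to her. Payoffs and regrets are therefore equal in the two games.
\end{proof}

For the converse, fix an arbitrary $\hat\sigma$, with projection $\sigma$. We compare two distributions of outcomes:
\begin{itemize}
\item the \emph{real} distribution $\mu$, obtained when the players follow $\hat\sigma$;
\item the \emph{ideal} distribution $\nu$ of $(\omega,\ell(p,\omega))$, where $p\sim\sigma$ and $\omega$ is uniform and independent of $p$.
\end{itemize}
Let $\tau=\max_S(\mu(S)-\nu(S))$ be their total variation distance, and let $D_i=\hat U_i(\hat\sigma)-U_i(\sigma)$. We abbreviate $\hat R_i(\hat\sigma)$ and $\hat R(\hat\sigma)$ to $\hat R_i$ and $\hat R$.

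Equation~\eqref{eq:ideal} gives $\E_\nu V_i=U_i(\sigma)$. Since $V_i$ takes values in $[0,2]$, we have $|\E_\mu V_i-\E_\nu V_i|\le2\tau$. The bet cancels in the sum of the payoffs, so
\begin{equation}\label{eq:budget}
\sum_{i\in N}D_i=\sum_{i\in N}\big(\E_\mu V_i-\E_\nu V_i\big)\le 2n\tau .
\end{equation}

This bounds what the players can jointly gain by rigging the seed. The next two lemmas bound from below what each of them can claim.

\begin{lemma}\label{lem:fresh}
For every player $i$, $\;D_i\ge R_i(\sigma)-\hat R_i$.
\end{lemma}

\begin{proof}
Let $\phi$ attain $R_i(\sigma)$. Player $i$ deviates as follows. She computes the projection $p_i$ of her recommendation, chooses a fresh uniform opening, and plays $\phi(p_i)$. If $i=1$, she guesses by tossing a fair coin.

Condition on the recommendations of all players. The other players' openings and second-phase plans are then fixed, and the seed is uniform.

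The deviator's expected gain from the bet is zero. This is immediate for $i\ne2$. For $i=2$, the pair $(\beta,\omega)$ is uniform. The leaf, and hence Player~1's guess, is a function of $\omega$, so the guess is independent of $\beta$.

By~\eqref{eq:ideal}, the deviation yields $U_i(\sigma)+R_i(\sigma)$. This is at most $\hat U_i(\hat\sigma)+\hat R_i$.
\end{proof}

\begin{lemma}\label{lem:audit}
For every set $S$ of outcomes,
$$D_1\ \ge\ \tfrac12\big(\E_\mu V_1-\E_\nu V_1\big)+K\big(\mu(S)-\nu(S)\big)-\hat R_1 .$$
In particular, $D_1\ge(K-1)\tau-\hat R_1$.
\end{lemma}

\begin{proof}
Player~1 draws a fair bit $b$. She keeps the recommended share $t_b$, replaces $t_{1-b}$ by a fresh uniform share, and plays the projection $p_1$ of her recommendation. She guesses $b$ if the outcome is in $S$, and $1-b$ otherwise.

The bit $b$ is independent of all recommendations. Hence the event $b=\beta$ has probability $1/2$ and is also independent of all recommendations. No assumption on the distribution of $\beta$ is needed here.

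If $b=\beta$, the recommended share is used. The outcome has distribution $\mu$, and the guess is right exactly when the outcome is in $S$. If $b\neq\beta$, the fresh share is used. The outcome has distribution $\nu$, and the guess is right exactly when the outcome is not in $S$.

The guess is thus right with probability $\frac12(1+\mu(S)-\nu(S))$, and the deviation yields
$$\tfrac12\big(\E_\mu V_1+\E_\nu V_1\big)+K\big(\mu(S)-\nu(S)\big).$$
This is at most $\hat U_1(\hat\sigma)+\hat R_1$. Subtracting $\E_\nu V_1=U_1(\sigma)$ proves the first claim. For the second, take $S$ attaining $\tau$ and use $\E_\mu V_1-\E_\nu V_1\ge-2\tau$.
\end{proof}

Both the gain from rigging the seed and the gain from exposing it are controlled by the same quantity $\tau$. This is why a bounded stake gives an exact result.

\begin{theorem}\label{th:main}
Let $\Gamma$ be a finite game with perfect recall, $n\ge2$ players, and payoffs in $[0,1]$. The game $\hat\Gamma$ has the same players, perfect recall, no chance moves, and payoffs in $[-4n-1,4n+3]$. For fixed $n$, it can be built in polynomial time. Moreover:
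\begin{enumerate}
\item Every correlated strategy $\hat\sigma$ of $\hat\Gamma$, with projection $\sigma$, satisfies
$$R(\sigma)\le2\hat R(\hat\sigma),\qquad |\hat U_i(\hat\sigma)-U_i(\sigma)|\le 2\hat R(\hat\sigma)\quad\forall i,\qquad \tau\le\frac{\hat R(\hat\sigma)}{2n}.$$
\item Projection maps the NFCEs of $\hat\Gamma$ onto the NFCEs of $\Gamma$, and the NEs of $\hat\Gamma$ onto the NEs of $\Gamma$. On these sets it preserves every player's expected payoff.
\end{enumerate}
\end{theorem}

\begin{proof}
Add the second inequality of Lemma~\ref{lem:audit} to the inequalities $D_i\ge-\hat R_i$, for $i\ge2$, given by Lemma~\ref{lem:fresh}. With~\eqref{eq:budget}, we obtain
$$2n\tau\ \ge\ \sum_iD_i\ \ge\ 4n\tau-\hat R .$$
Hence $\sum_iD_i\le2n\tau\le\hat R$. Summing Lemma~\ref{lem:fresh} over all players now gives
$$R(\sigma)\le\sum_iD_i+\hat R\le2\hat R.$$
Finally, $D_i\ge-\hat R$, and $D_i=\sum_jD_j-\sum_{j\ne i}D_j\le2\hat R$. This proves the first item. The second follows from the case $\hat R=0$ and Lemma~\ref{lem:lift}.
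\end{proof}

When Lemma~\ref{lem:seed} is applied with $w\equiv1$, more is true. The tree of $\hat\Gamma$ and the bet do not depend on the utilities. In every NFCE of $\hat\Gamma$ we have $\tau=0$, so the leaf of $\Gamma$ that is actually reached has the same distribution as under the projected equilibrium.

\section{Complexity without Chance Moves}

The payoffs of $\hat\Gamma$ lie in an interval of length $8n+4$. Rescaling them to $[0,1]$ gives the following reduction. Correlated strategies may be represented as explicit lists or as mixtures of behavioral profiles, since projection can be computed in polynomial time in both cases.

\begin{corollary}\label{cor:search}
Fix $n\ge2$, and consider games with payoffs in $[0,1]$. For every $\varepsilon\ge0$, finding an $\varepsilon$-NFCE of an $n$-player game reduces in polynomial time to finding an $\frac{\varepsilon}{16n+8}$-NFCE of an $n$-player game without chance. The same holds for NEs.
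\end{corollary}

In particular, one exact NFCE can be found in polynomial time in two-player games without chance if and only if this is possible with chance. A polynomial or quasi-polynomial approximation scheme for NEs likewise exists for both classes or for neither.

For instance, a bipartite polymatrix game becomes a two-player game when chance draws an edge and each player acts for one endpoint, seeing only that endpoint. The total regret is then the sum of the vertices' regrets divided by the number of edges. Making this average a small constant in bounded-degree games is the task whose hardness is asserted by the PCP-for-\textsf{PPAD} statement proposed in~\cite{bpr}. Corollary~\ref{cor:search} reduces that task to finding a constant-precision NE with two players and no chance.

For optimal equilibria, ordinary \textsf{NP}-hardness suffices. A \emph{two-round} game consists of simultaneous moves, then private signals determined by these moves, and then simultaneous moves again.

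\begin{theorem}\label{th:hard}
Fix $\delta\in(0,1)$. Given a two-player, two-round game without chance and with payoffs in $[-9,10]$, it is \textsf{NP}-hard to distinguish between the following cases:
\begin{itemize}
\item some NE has welfare $2$;
\item for every $\varepsilon\ge0$, every $\varepsilon$-NFCE has welfare at most $\delta+\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the hardness of Label Cover~\cite{almss,raz}. An instance is a bipartite graph with a constraint on the pair of labels of each edge. For a label set whose size depends only on $\delta$, it is \textsf{NP}-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\delta/2$ of the edges.

In the game $\Gamma$, chance draws one of the $M$ edges uniformly. Each player sees her own endpoint and chooses a label. Both get $1$ if the constraint is satisfied, and $0$ otherwise. Let $S$ be the set of satisfying outcomes.

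Form $\hat\Gamma$ with $w\equiv1$ and $K=9$, but omit the third phase. Instead, Player~1 chooses a bit $b$ in her opening. Her guess is defined to be $b$ on $S$ and $1-b$ off $S$. The result is a two-round game with payoffs in $[-9,10]$.

The proof of Lemma~\ref{lem:lift} applies with $b$ uniform, since the guess is then a fair bit against any deviation of Player~2. A satisfying labeling therefore gives an NE with welfare $2$.

Now take any $\hat\sigma$, and let $x=\mu(S)-\nu(S)$. The deviation of Lemma~\ref{lem:fresh} is still available to Player~2. That of Lemma~\ref{lem:audit} is available to Player~1 for this set $S$. Hence
$$2x=D_1+D_2\ge\tfrac12x+9x-\hat R ,$$
which implies $2x\le\hat R$. The welfare is $2\mu(S)=2\nu(S)+2x$. Since $\nu(S)$ is the expected fraction of edges satisfied by a random labeling, the welfare is at most $\delta+\hat R$ in the negative case.
\end{proof}

Take $\delta=1/2$ and rescale the payoffs to $[0,1]$. It is then \textsf{NP}-hard to find a $\frac1{38}$-NFCE whose welfare is at least that of the best NE minus $\frac1{38}$. Two rounds are the threshold for this phenomenon. With one round, an optimal NFCE is given by a polynomial-size linear program, and the corresponding approximation problem for NEs is solvable in quasi-polynomial time~\cite{lmm}.

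\section{Multi-Player Games}

We now reduce the number of players to two. One player takes the role of a random player of $\Gamma$, and the other forecasts her behavior in every role. The use of a high-stakes game to randomize roles comes from~\cite{dgp}, and the link between calibrated forecasts and correlated equilibria from~\cite{fv}. A one-bit password prevents the first player from using what she learns in one role to play another.

An \emph{objective} is a function $W$ on the leaves, and $W(\sigma)$ denotes its expectation under $\sigma$.

\begin{theorem}\label{th:two}
Fix $n\ge2$. Given an $n$-player game $\Gamma$ with payoffs in $[0,1]$, an objective $W:L\to[0,1]$, and a rational $\varepsilon\in(0,1)$, let $\theta=\big(\varepsilon/(5n^2|L|)\big)^2$. In time polynomial in the input and $1/\varepsilon$, one can build a two-player game $\Gamma^\circ$ with chance and an objective $W^\circ$, with values bounded by a polynomial in $|L|/\varepsilon$, such that:
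\begin{enumerate}
\item for every NFCE $\sigma$ of $\Gamma$, some NFCE $\sigma^\circ$ of $\Gamma^\circ$ has $W^\circ(\sigma^\circ)=W(\sigma)$;
\item from every explicitly listed $\theta$-NFCE $\sigma^\circ$ of $\Gamma^\circ$, one can compute in polynomial time an $\varepsilon$-NFCE $\sigma$ of $\Gamma$ with $|W(\sigma)-W^\circ(\sigma^\circ)|\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda=|L|$, $G=\lceil\theta^{-1/2}\rceil$, and $C=2n(\lambda+3)/\theta$. The two players are the \emph{actor} and the \emph{forecaster}.

The actor privately chooses a role $i\in N$ and a bit $d$. The forecaster privately chooses a guess $j\in N$ and bits $d_1,\dots,d_n$. Chance then draws a uniform leaf $\ell\in L$. The forecaster sees $\ell$ and reports numbers $g_1(\ell),\dots,g_n(\ell)\in\{0,1/G,\dots,1\}$.

The actor is led, in order, through the information sets of player $i$ on the path to $\ell$, and chooses an action at each. She sees only her own choices and the current information set. The game stops when she leaves the path or has answered at all these sets. She has perfect recall because player $i$ does, and her behavior after her first move is a plan $p_i\in P_i$. The payoffs and the objective are
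\begin{align*}
\text{actor:}&\quad \lambda\,\pi(\ell)\,U_i(\ell)\,p_i(\ell)\prod_{k\ne i}g_k(\ell)+2\cdot\ind{d=d_i}-C\cdot\ind{j=i},\\
\text{forecaster:}&\quad -\big(g_i(\ell)-p_i(\ell)\big)^2+C\cdot\ind{j=i},\\
W^\circ:&\quad \lambda\,\pi(\ell)\,W(\ell)\prod_{k\in N}g_k(\ell).
\end{align*}
There are $(G+1)^n$ possible reports, so the size is polynomial for fixed $n$. We denote the average over $\ell$ of the actor's first term by $U_i(p_i,g_{-i})$. It lies in $[0,\lambda]$ for all $g_k:L\to[0,1]$, and agrees with $U_i$ on plans.

\emph{First item.} Draw $p\sim\sigma$, and draw $i,j,d_1,\dots,d_n$ uniformly and independently. Recommend $(i,d_i,p_i)$ to the actor. Recommend $j$, the bits $d_k$, and the reports $g_k=p_k$ to the forecaster.

The forecaster's quadratic loss is zero. Her recommendation is independent of $i$, so no other guess does better. The actor's expected last term is $-C/n$ in every role. If she keeps her role, she cannot gain, because $\sigma$ is an NFCE. If she changes it, her bit is right with probability $1/2$. She then loses $1$ in the second term and gains at most $1$ in the first. We thus have an NFCE, and its objective value is $W(\sigma)$.

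\emph{Second item.} Let $f$ be the forecaster's recommended plan, and let $\alpha_i(f)$ be the conditional probability of role $i$ given $f$. Let $z$ be the probability that her guess is right.

By choosing a uniform role, the actor gets at least $-C/n$. Her current payoff is at most $\lambda+2-Cz$. By guessing the most likely role, the forecaster gains $C(\E\max_i\alpha_i-z)$. The two gains sum to at most $\theta\le1$, so $\E\max_i\alpha_i-1/n\le(\lambda+3)/C$. Consequently,
\begin{equation}\label{eq:roles}
\E\sum_{i}\Big|\alpha_i-\frac1n\Big|\le2n\Big(\E\max_i\alpha_i-\frac1n\Big)\le\theta .
\end{equation}

Let $\rho_i(f)$ be the conditional distribution of the actor's plan given $f$ and role $i$; it is arbitrary if $\alpha_i(f)=0$. Put $y_i(\ell)=\E_{p_i\sim\rho_i(f)}\,p_i(\ell)$, which is a function of $f$. Define $\sigma$ by drawing $f$, and then drawing $p_i\sim\rho_i(f)$ independently for all $i$. For fixed $n$, this distribution can be listed in polynomial time.

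Given $f$, $i$, and $\ell$, the forecaster's expected quadratic loss is $(g_i(\ell)-y_i(\ell))^2+y_i(\ell)(1-y_i(\ell))$. She can deviate by reporting $y$ rounded to the grid. Therefore
$$\E\sum_i\frac{\alpha_i}{\lambda}\sum_\ell\big(g_i(\ell)-y_i(\ell)\big)^2\le\theta+G^{-2}\le2\theta .$$
By~\eqref{eq:roles}, replacing $\alpha_i$ with $1/n$ raises the bound to at most $3\theta$. Let $X=\sum_{i,\ell}|g_i(\ell)-y_i(\ell)|$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:forecast}
\E X\le n\lambda\sqrt{3\theta}\le2n\lambda\sqrt\theta .
\end{equation}

Let $\phi_i$ attain $R_i(\sigma)$. The actor can keep her role and bit, and apply $\phi_i$ to her plan in role $i$. Hence
$$\E\sum_i\alpha_i\big(U_i(\phi_i(p_i),g_{-i})-U_i(p_i,g_{-i})\big)\le\theta .$$
Replacing $\alpha_i$ with $1/n$ changes the left side by at most $\lambda\theta$, by~\eqref{eq:roles}. Replacing $g$ with $y$ then changes it by at most $2\,\E X$, since $|\prod_kg_k-\prod_ky_k|\le\sum_k|g_k-y_k|$ for numbers in $[0,1]$. The plans are independent given $f$, so the resulting expression is $R(\sigma)/n$. By~\eqref{eq:forecast},
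$$R(\sigma)\le n\big(\theta+\lambda\theta+4n\lambda\sqrt\theta\big)\le5n^2\lambda\sqrt\theta=\varepsilon .$$
Finally, $W(\sigma)=\E\sum_\ell\pi(\ell)W(\ell)\prod_ky_k(\ell)$. This differs from $W^\circ(\sigma^\circ)$ by at most $\E X\le\varepsilon$.
\end{proof}

\begin{corollary}\label{cor:complete}
Suppose that an explicitly listed $\varepsilon$-NFCE can be found in time polynomial in the input and $1/\varepsilon$ in two-player games without chance. Then the same is true for every fixed number of players, with chance. The implication also holds if the output must attain, up to $\varepsilon$, the largest value of a given $[0,1]$-valued objective over the exact NFCEs.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:two} and then Theorem~\ref{th:main}, rescaling payoffs and objectives to $[0,1]$ after each step. In the second step, replace an objective $W$ by $w(\omega)W(\ell)$. Its expectation is preserved by the strategies built in Lemma~\ref{lem:lift}, and is changed by at most $2\tau$ under projection. All losses of precision are polynomial.
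\end{proof}

\section{Coarse Correlation}

The deviations in Lemmas~\ref{lem:fresh} and~\ref{lem:audit} use the recommendation, so they are not available under coarse correlation. We show that, with two players, no other construction can take their place.

\subsection{A Formulation of Linear Size}

Consider a two-player game without chance, in sequence form~\cite{vs}. Let $Q_i$ be the set of sequences of player~$i$, and let $q_i(\ell)$ be her sequence at leaf $\ell$. Her \emph{realization plans} are the vectors $r_i\ge0$ satisfying the usual flow constraints $F_ir_i=f_i$. Let $A_i\in\mathbb R^{Q_1\times Q_2}$ be her sparse payoff matrix.

As observed in~\cite{ccg}, coarse deviations are evaluated against the marginal realization plans. We can describe exactly which marginals go with a given distribution $\xi$ on the leaves. Let $m_i(q)$ be the probability under $\xi$ that $q$ is a prefix of $q_i(\ell)$.

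\begin{lemma}\label{lem:couple}
In a two-player game without chance, a distribution $\xi$ on $L$ and realization plans $r_1,r_2$ are induced by a common correlated strategy if and only if $r_i\ge m_i$ for $i=1,2$.
\end{lemma}

\begin{proof}
If play reaches $\ell$, then $p_i$ plays every prefix of $q_i(\ell)$. This proves necessity.

For sufficiency, draw $\ell\sim\xi$ and build each plan $p_i$ as follows. Let $h$ be an information set of player $i$, with parent sequence $q$ and extensions $qa$. The path to $\ell$ meets $h$ with probability $m_i(h):=\sum_am_i(qa)$. If it does, let $p_i$ follow the path at $h$. Otherwise, choose $a$ at $h$ independently, with probability
$$\frac{r_i(qa)-m_i(qa)}{r_i(q)-m_i(h)}.$$
The numerators are nonnegative and sum to the denominator. If the denominator is zero, choose arbitrarily.

Suppose inductively that $p_i$ plays $q$ with probability $r_i(q)$. This event contains the event that the path meets $h$. Hence $p_i$ plays $q$ while the path misses $h$ with probability $r_i(q)-m_i(h)$. It follows that $p_i$ plays $qa$ with probability $m_i(qa)+(r_i(qa)-m_i(qa))=r_i(qa)$.

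Both plans are consistent with $\ell$. Since there are no chance moves, they lead to $\ell$.
\end{proof}

\begin{theorem}\label{th:lp}
In a two-player game without chance, the leaf distributions of the NFCCEs form the projection of a linear system whose numbers of variables, constraints, and nonzero coefficients are linear in the size of the game.
\end{theorem}

\begin{proof}
Use variables $\xi\geq 0$ with $\sum_\ell\xi(\ell)=1$, and variables $r_i,m_i,v_i$ for $i=1,2$, subject to
\begin{align*}
&m_i(q)=\sum_{\ell:\,q_i(\ell)=q}\xi(\ell)+\sum_{a:\,qa\in Q_i}m_i(qa)\qquad\forall q\in Q_i,\\
&F_ir_i=f_i,\qquad r_i\ge m_i,\qquad f_i^\tr v_i\le\sum_{\ell\in L}\xi(\ell)U_i(\ell),\\
&F_1^\tr v_1\ge A_1r_2,\qquad F_2^\tr v_2\ge A_2^\tr r_1 .
\end{align*}
The first line computes $m_i$. By Lemma~\ref{lem:couple}, the constraints not involving $v_i$ say that $(\xi,r_1,r_2)$ comes from a correlated strategy. By linear programming duality, a feasible $v_i$ exists exactly when player~$i$'s best response to $r_{-i}$ yields at most her payoff under $\xi$. This is the NFCCE condition. Each leaf, sequence, and information set contributes a constant number of coefficients.
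\end{proof}

By comparison, the formulation of~\cite{ccg} has exponentially many variables, and that of~\cite{fbs} can have quadratically many.

\subsection{Negative Result}

Let $\Gamma_k$ be the following two-player game, with $4k^2$ leaves and zero payoffs. Chance draws a uniform pair $(a_1,a_2)\in\{1,\dots,k\}^2$. Player $i$ sees only $a_i$ and chooses a bit.

\begin{theorem}\label{th:neg}
Let $\Gamma'$ be a two-player game without chance. Suppose that an affine map sends the set of NFCCE leaf distributions of $\Gamma'$ onto that of $\Gamma_k$. Then $\Gamma'$ has size $\Omega(1.5^k)$.
\end{theorem}

\begin{proof}
Every correlated strategy of $\Gamma_k$ is an NFCCE. Its leaf distributions thus form the convex hull of those of the pure profiles $(x,y)\in\{0,1\}^k\times\{0,1\}^k$.

Consider the face on which the players agree whenever $a_1=a_2$. It is spanned by the profiles with $x=y$. Keep the coordinates of the leaves where both bits equal $1$, and multiply them by $k^2$. The image is the correlation polytope $\operatorname{conv}\{xx^\tr:x\in\{0,1\}^k\}$.

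By Theorem~\ref{th:lp}, this polytope is an affine image of a polyhedron whose number of inequalities is linear in the size of $\Gamma'$. Kaibel and Weltge~\cite{kw}, sharpening~\cite{fmptw}, proved that every such description has at least $1.5^k$ inequalities.
\end{proof}

The same leaf distributions are also those of the NFCEs of $\Gamma_k$. Theorem~\ref{th:main}, with $M=k^2$ and $w\equiv1$, reproduces them as the NFCE outcomes of a two-player game without chance of size $O(k^8)$.

\section{Discussion}

Two-player games without chance owe their tractability to the solution concept. Under coarse correlation they admit a linear program as small as their tree. For NEs and NFCEs they reproduce every two-player game, exactly and with a constant-factor loss in approximation errors. Projection also sends a mixture of $T$ product distributions to such a mixture, so lower bounds on the sparsity of approximate NFCEs transfer as well.

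Our reductions compare classes of games, and do not by themselves determine the complexity of finding one NFCE. Two restrictions also remain. The size in Theorem~\ref{th:main} is exponential in $n$, because every player holds a share. Theorem~\ref{th:two} loses a polynomial factor in precision. It would be useful to know whether either restriction can be removed.

\begin{thebibliography}{99}

\bibitem{althofer} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199, 1994.

\bibitem{fixedsets} I.~Anagnostides, C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

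\bibitem{aumann} R.~J. Aumann. Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics}, 1, 1974.

\bibitem{am} R.~J. Aumann and M.~Maschler, with R.~E. Stearns. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{bpr} Y.~Babichenko, C.~Papadimitriou, and A.~Rubinstein. Can almost everybody be almost happy? In \emph{ITCS}, 2016.

\bibitem{ccg} A.~Celli, S.~Coniglio, and N.~Gatti. Computing optimal coarse correlated equilibria in sequential games. arXiv preprint, January 2019.

\bibitem{chps25} V.~Cheval, F.~Horn, S.~Paul, and M.~Shirmohammadi. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509, revised version.

\bibitem{chps26} V.~Cheval, F.~Horn, S.~Paul, and M.~Shirmohammadi. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897, 2026.

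\bibitem{chsh} J.~F. Clauser, M.~A. Horne, A.~Shimony, and R.~A. Holt. Proposed experiment to test local hidden-variable theories. \emph{Physical Review Letters}, 23, 1969.

\bibitem{ddfg} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

\bibitem{dgp} C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39(1), 2009.

\bibitem{fbs} G.~Farina, T.~Bianchi, and T.~Sandholm. Coarse correlation in extensive-form games. In \emph{AAAI}, 2020.

\bibitem{fs} G.~Farina and T.~Sandholm. Polynomial-time computation of optimal correlated equilibria in two-player extensive-form games with public chance moves and beyond. In \emph{NeurIPS}, 2020.

\bibitem{fmptw} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, and R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{Journal of the ACM}, 62(2), 2015.

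\bibitem{fv} D.~P. Foster and R.~V. Vohra. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior}, 21, 1997.

\bibitem{gmw} O.~Goldreich, S.~Micali, and A.~Wigderson. Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. \emph{Journal of the ACM}, 38(3), 1991.

\bibitem{hms} K.~A. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen. Finding equilibria in games of no chance. In \emph{COCOON}, 2007.

\bibitem{kw} V.~Kaibel and S.~Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete \& Computational Geometry}, 53, 2015.

\bibitem{lmm} R.~J. Lipton, E.~Markakis, and A.~Mehta. Playing large games using simple strategies. In \emph{EC}, 2003.

\bibitem{pr} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.

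\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem{vs} B.~von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 14, 1996.

\bibitem{vsf} B.~von Stengel and F.~Forges. Extensive-form correlated equilibrium: Definition and computational complexity. \emph{Mathematics of Operations Research}, 33(4), 2008.

\bibitem{zfcs} B.~H. Zhang, G.~Farina, A.~Celli, and T.~Sandholm. Optimal correlated equilibria in general-sum extensive-form games: Fixed-parameter algorithms, hardness, and two-sided column-generation. In \emph{EC}, 2022.

\end{thebibliography}

\end{document}
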